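\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{pfof}[1]{\par\vspace{1ex}\noindent\textit{Proof of #1:}\hspace{0.5em}}{\hfill$\square$\par\vspace{1ex}}

\title{Slowing Seizure Fronts in a Cubic--Quintic Bistable Medium with Spatially Uniform Pulsatile Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bistable model of epilepsy with a cubic--quintic nonlinearity, a zero-mean pulsatile feedback gain can enlarge the healthy basin of one neural population, provided that the pulses start at the right moment. We ask what the same feedback does to the spread of a seizure. We consider a diffusively coupled continuum of identical populations that all receive the same gain. We prove that every nonconstant periodic gain whose mean keeps the medium bistable gives a strictly smaller spreading speed than the constant gain with that mean. In particular, every nonzero zero-mean pulse train lowers the speed, whatever its amplitude, period, waveform and onset phase. The proof rests on an exact dissipation identity and gives an explicit lower bound on the reduction. For fast pulses we find the limiting speed and conditions under which the front reverses. Two counterexamples show that the conclusion fails on weakly coupled discrete chains and for some other bistable nonlinearities.
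\end{abstract}

\section{Introduction}

A focal seizure recruits the surrounding cortex through a slowly advancing wavefront~\cite{schevon}. Stimulation can therefore help in two ways: it can make a seizure harder to start, and it can hold back one that has started. Zhao and Qin~\cite{zhaoqin} studied the first effect in a bistable oscillator whose equilibrium stands for healthy activity and whose limit cycle stands for a seizure. They showed that a fast pulsatile feedback gain can enlarge the healthy basin even if the gain has zero mean, a constraint that models charge balance.

That enlargement depends on timing. The basin boundary oscillates with the pulses. It is outermost at pulse onset, and at some other phases it lies inside the uncontrolled boundary. An advancing front reaches different populations at different phases, so it meets the harmful half of each pulse as well as the helpful half. This paper asks which half wins: \emph{does a zero-mean gain slow a seizure front down, or can it speed the front up?}

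\textbf{Related work.}
The bistable model goes back to~\cite{kalitzin}. Networks of such units are studied in~\cite{benjamin,qin}, and exact charge balance for linear systems in~\cite{ruan}. With diffusive coupling the model becomes a cubic--quintic Ginzburg--Landau equation. Without control its front is explicit~\cite{vsh}, and it attracts front-like solutions of the real equation~\cite{fm}.

Time-periodic bistable fronts were constructed by Alikakos, Bates and Chen~\cite{abc}. The closest results on their speed are asymptotic. Contri~\cite{contri} treats small periods. Ding~\cite{ding} identifies the limiting speeds for rapid and for slow oscillations, with convergence rates, and shows that time dependence can change the direction of propagation. For fronts of Fisher--KPP type the speed is fixed by the linearization. There a time-periodic growth rate acts only through its mean~\cite{nr}, while a space-periodic one accelerates the front~\cite{bhr}. A bistable speed is not fixed by the linearization, and we know of no earlier result that gives the sign of the effect of a fluctuating linear gain on it at all periods and amplitudes.

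Our proof uses the shape defect function of An, Henderson and Ryzhik~\cite{ahr}, which measures how far a profile is from a traveling front. Exponentially weighted energies for autonomous fronts appear in~\cite{fm,lmn,ahr}.

\textbf{Contribution.}
For the cubic--quintic continuum we find a weighted $L^4$ norm whose dissipation is exactly a weighted square of the shape defect. A norm is homogeneous, so a spatially uniform gain enters its balance only through $\int K\,dt$. This yields a Gaussian envelope for solutions that start in a half-space, valid for any bounded piecewise continuous gain (Theorem~\ref{thm:envelope}). We then show that a fluctuating gain keeps the shape defect from vanishing. As long as the mean gain preserves bistability, this gives a strict and explicit reduction of the speed for every nonconstant periodic gain (Theorem~\ref{thm:strict}). Neither theorem uses averaging or a small parameter. Standard averaging then gives the limiting speed for fast pulses and shows that the order of the two pulse phases matters (Section~\ref{sec:design}). Section~\ref{sec:counter} contains the counterexamples.

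\section{Problem Formulation}

With $z=x+iy$, the controlled population of~\cite{zhaoqin} obeys $\dot z=(i\omega+h(|z|^2)-K(t))z$, where
\begin{equation*}
h(\rho)=\sigma+2ab\rho-b\rho^2,\qquad a,b>0,\qquad -a^2b<\sigma<0 .
\end{equation*}
We place one population at each point $\xi\in\R^n$ and couple them diffusively. After scaling space, the system is
\begin{equation}\label{field}
\partial_t z=\Delta z+\bigl(i\omega+h(|z|^2)-K(t)\bigr)z .
\end{equation}
A \emph{gain} is a bounded, piecewise continuous function $K:[0,\infty)\to\R$. Gains that agree almost everywhere are identified. The \emph{mean} of $K$ is $\bar K=\lim_{t\to\infty}t^{-1}\int_0^tK$, when this limit exists.

\begin{definition}[Spreading speed]
The spreading speed $c[K]$ is the infimum of all $c\in\R$ such that
\begin{equation*}
\lim_{t\to\infty}\ \sup_{\xi_1\ge ct}|z(\xi,t)|=0
\end{equation*}
for every solution of~\eqref{field} whose initial state is bounded and vanishes for $\xi_1>0$.
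\end{definition}

The speed is signed: it is positive if the seizure can invade, and negative if healthy tissue regains ground.

The amplitude is governed by the real equation
\begin{equation}\label{amp}
u_t=u_{\xi\xi}+u\bigl(h(u^2)-K(t)\bigr),\qquad \xi\in\R .
\end{equation}
For a constant $k<\sigma+a^2b$, let
\begin{equation}\label{constants}
\kappa=\sqrt{b/3},\qquad \lambda=\sqrt{a^2+\frac{\sigma-k}{b}},\qquad \rho_\pm=a\pm\lambda,\qquad c_*(k)=2\kappa(2\lambda-a).
\end{equation}
Then $h(\rho)-k=b(\rho_+-\rho)(\rho-\rho_-)$. With $K\equiv k$, the medium is bistable if
\begin{equation}\label{bistable}
-a^2b<\sigma-k<0 ,
\end{equation}
and~\eqref{amp} has the traveling front
\begin{equation}\label{front}
u=\phi\bigl(\xi-c_*(k)t\bigr),\qquad \phi(\xi)^2=\frac{\rho_+}{1+e^{2\kappa\rho_+\xi}} .
\end{equation}

We use the following case of the Fife--McLeod theorem~\cite{fm}. Let $K\equiv k$ satisfy~\eqref{bistable}. Suppose that $u(\cdot,0)$ is continuous with values in $[0,\sqrt{\rho_+}]$, has a limit above $\sqrt{\rho_-}$ at $-\infty$, and tends to $0$ at $+\infty$. Then the difference between $u$ and some translate of~\eqref{front} tends to zero uniformly. In particular, $c[k]\ge c_*(k)$. The uncontrolled front advances exactly when $\sigma>-\frac34a^2b$.

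\textbf{Objective:} We want to compare $c[K]$ with $c_*(\bar K)$, without assuming that $K$ is weak, fast or slow.

\section{Feedback with an arbitrary gain}

Our first result says that no gain does worse than its mean. We write $s_+=\max\{s,0\}$.

\begin{theorem}[Gaussian envelope]\label{thm:envelope}
Let $K$ be any gain. Suppose that $|z(\cdot,0)|\le M$ and that $z(\xi,0)=0$ for $\xi_1>0$. Then the solution of~\eqref{field} satisfies, for all $\xi$ and all $t>0$,
\begin{equation}\label{envelope}
|z(\xi,t)|\le M\exp\left(\int_0^t\bigl(\sigma+a^2b-K(s)\bigr)ds-\frac{3(\xi_1+2a\kappa t)_+^2}{16\,t}\right).
\end{equation}
If $K$ has a mean and $k=\bar K$ satisfies~\eqref{bistable}, then $c[K]\le c_*(\bar K)=c[\bar K]$.
\end{theorem}

The exponent in~\eqref{envelope} is that of a linear equation with growth rate $\max h-K(t)$, diffusivity $4/3$, and a drift of size $2a\kappa$ toward the seizing region. It nevertheless reproduces the nonlinear speed $c_*(k)$ exactly for every constant gain in the bistable range.

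\subsection{Proof of Theorem~\ref{thm:envelope}}

Let $M>0$, and let $u$ solve~\eqref{amp} with $u(\xi,0)=M$ for $\xi\le0$ and $u(\xi,0)=0$ for $\xi>0$. We call $u$ a \emph{step solution}.

\begin{lemma}[Reduction to step solutions]\label{lem:step}
Under the assumptions of Theorem~\ref{thm:envelope}, $|z(\xi,t)|\le u(\xi_1,t)$. For $t>0$, the function $u$ is positive and nonincreasing in $\xi$. For every $\gamma>0$,
\begin{equation}\label{tail}
u(\xi,t)\le M\exp\bigl(-\gamma\xi+(\gamma^2+\sigma+a^2b+\|K\|_\infty)t\bigr).
\end{equation}
Moreover, $u$, $u_\xi$ and $u_{\xi\xi}$ are bounded for $t$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
By Kato's inequality, $|z|$ satisfies $\partial_t|z|\le\Delta|z|+|z|(h(|z|^2)-K)$ in the weak sense. Large constants are supersolutions, so all solutions are global and bounded. The comparison principle gives $|z|\le u$. Comparing $u$ with its translates gives monotonicity, and the strong maximum principle gives positivity. Since $h\le\sigma+a^2b$, the right side of~\eqref{tail} is a supersolution. Finally, $u\exp(\int_0^tK)$ solves a semilinear heat equation whose coefficients are locally Lipschitz in $t$, so interior parabolic estimates bound the derivatives.
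\end{proof}

Fix any $k<\sigma+a^2b$, use the notation~\eqref{constants}, and write $c_*=c_*(k)$. Define
\begin{equation*}
m=6\kappa\lambda,\qquad \ell=\kappa(\rho_+-u^2),\qquad W=\frac{u_\xi}{u}+\ell .
\end{equation*}
The function $W$ vanishes on the front~\eqref{front}, and $-uW$ is the shape defect of~\cite{ahr}. For $p\ge4$, let
\begin{equation*}
I_p(t)=\int_\R u^pe^{m(\xi-c_*t)}d\xi,\qquad
\langle F\rangle_p=\frac1{I_p}\int_\R F\,u^pe^{m(\xi-c_*t)}d\xi .
\end{equation*}

\begin{lemma}[Moment identity]\label{lem:moment}
For $p\ge4$, the function $I_p$ is continuous on $[0,\infty)$ and locally Lipschitz on $(0,\infty)$. For almost every $t>0$,
\begin{equation}\label{moment}
\frac1p\frac{d}{dt}\log I_p=-(p-1)\langle W^2\rangle_p+(p-4)\langle\ell W\rangle_p-\bigl(K(t)-k\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $u_\xi/u=W-\ell$ and $\ell_\xi=-2\kappa u^2(W-\ell)$. Therefore,
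\begin{equation*}
\frac{u_{\xi\xi}}{u}=W_\xi-\ell_\xi+(W-\ell)^2
=W_\xi+W^2+(2\kappa u^2-2\ell)W+\ell(\ell-2\kappa u^2).
\end{equation*}
Since $b=3\kappa^2$, we also have $h(u^2)-k=3\kappa\ell(u^2-\rho_-)$, and hence
\begin{equation*}
\ell(\ell-2\kappa u^2)+h(u^2)-k=\kappa(\rho_+-3\rho_-)\ell=c_*\ell .
\end{equation*}
Substitute these into~\eqref{amp} and add $c_*u_\xi/u=c_*(W-\ell)$. Using $2\kappa u^2=2\kappa\rho_+-2\ell$ and $2\kappa\rho_++c_*=m$, we obtain
\begin{equation}\label{pointwise}
\frac{u_t+c_*u_\xi}{u}=W_\xi+W^2+(m-4\ell)W-(K-k).
\end{equation}

Next we integrate against $u^pe^{m(\xi-c_*t)}$. By Lemma~\ref{lem:step}, every integrand and boundary term is at most a constant times $u^2e^{m\xi}$, locally uniformly in $t>0$. This bound decays exponentially at $-\infty$ because $m>0$, and at $+\infty$ by~\eqref{tail}. We may thus differentiate under the integral and integrate by parts, which gives
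\begin{equation*}
\frac1p\frac{d}{dt}\log I_p=\Bigl\langle\frac{u_t+c_*u_\xi}{u}\Bigr\rangle_p,\qquad
\langle W_\xi\rangle_p=-\bigl\langle W(pW-p\ell+m)\bigr\rangle_p .
\end{equation*}
Together with~\eqref{pointwise}, these yield~\eqref{moment}. Continuity at $t=0$ follows by dominated convergence.
\end{proof}

For $p=4$ the term of indefinite sign disappears. With $\delta(t):=\langle W^2\rangle_4^{1/2}$, we are left with the dissipation identity
\begin{equation}\label{dissipation}
\frac{d}{dt}\log I_4=-12\,\delta(t)^2-4\bigl(K(t)-k\bigr).
\end{equation}

\begin{pfof}{Theorem~\ref{thm:envelope}}
We have $I_4(0)=M^4/m$. Since $u$ is nonincreasing, integration over $(-\infty,\xi]$ shows that $I_4(t)\ge u(\xi,t)^4e^{m(\xi-c_*t)}/m$. Integrating~\eqref{dissipation} therefore gives
\begin{equation}\label{master}
u(\xi,t)\le M\exp\left(-\frac m4(\xi-c_*t)-\int_0^t(K-k)\,ds-3\int_0^t\delta^2\,ds\right).
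\end{equation}
Drop the last term and substitute $k=\sigma+a^2b-b\lambda^2$. The exponent becomes
\begin{equation*}
\int_0^t(\sigma+a^2b-K)\,ds+b\lambda^2t-\tfrac32\kappa\lambda(\xi+2a\kappa t).
\end{equation*}
The constant $k$ was arbitrary, so $\lambda$ can be any positive number. Taking the infimum over $\lambda$ and using Lemma~\ref{lem:step} proves~\eqref{envelope}.

Now take $k=\bar K$ and $c>c_*$, so that $c+2a\kappa>4\kappa\lambda$. On $\xi_1\ge ct$, the exponent in~\eqref{envelope} is at most
\begin{equation*}
\Bigl(b\lambda^2-\tfrac3{16}(c+2a\kappa)^2+o(1)\Bigr)t ,
\end{equation*}
which tends to $-\infty$. Hence $c[K]\le c_*(\bar K)$. The same bound applies to the constant gain $\bar K$, for which the reverse inequality was noted after~\eqref{front}.
\end{pfof}

\begin{remark}
The argument also covers the Nagumo equation $u_t=u_{\xi\xi}+u(h(u)-K(t))$. Take $\kappa=\sqrt{b/2}$, $\ell=\kappa(\rho_+-u)$, $m=4\kappa\lambda$, and the Nagumo speed $c_*=\kappa(3\lambda-a)$. The same computation gives~\eqref{pointwise} with $3\ell$ in place of $4\ell$. Then $I_3$ plays the role of $I_4$, and again $c[K]\le c_*(\bar K)$ when $\bar K$ satisfies~\eqref{bistable}.
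\end{remark}

\section{Strict slowing by fluctuating gains}

We now show that fluctuations are strictly beneficial. For a gain with mean $\bar K$ and a time window $\tau>0$, we measure them by
\begin{equation*}
V(\tau)=\liminf_{L\to\infty}\frac1L\int_0^L\Bigl(1-e^{-2\int_s^{s+\tau}(K-\bar K)\,dt}\Bigr)_+^2\,ds .
\end{equation*}
For a periodic gain, this is an average over one period.

\begin{theorem}[Strict slowing]\label{thm:strict}
Let $K$ be a gain whose mean $k=\bar K$ satisfies~\eqref{bistable}. Let $\lambda$ and $\rho_+$ be given by~\eqref{constants}, and let $\rho_*=a-\lambda/2$. Then, for every $\tau>0$,
\begin{equation}\label{strict}
c[K]\le c_*(\bar K)-\frac{\kappa\rho_*^2}{2\lambda}\,
\frac{V(\tau)}{\bigl(1+\rho_*\sqrt{b\tau}+b\rho_+^2\tau\bigr)^2}.
\end{equation}
If $K$ is also periodic and nonconstant, then $c[K]<c_*(\bar K)$.
\end{theorem}

The theorem covers both pulse families of~\cite{zhaoqin}, at every period. A monophasic train with mean below $\sigma+a^2b$ lowers the speed more than continuous feedback with the same mean. A nonzero biphasic train with zero mean lowers it below the uncontrolled value. The bound does not depend on the onset phase, since neither $\bar K$ nor $V$ changes when $K$ is shifted in time.

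Slowing also has a consequence for the healthy basin of the whole medium.

\begin{corollary}[Extinction of localized seizures]\label{cor:local}
If $c[K]<0$, every solution of~\eqref{field} with a bounded, compactly supported initial state tends to zero uniformly. For fixed $a,b$ and any nonzero periodic gain with zero mean, there is $\sigma_K\in(-\frac34a^2b,0)$ such that $c[K]<0$ for all $\sigma\in(-a^2b,\sigma_K)$ and all onset phases.
\end{corollary}

Thus, for $-\frac34a^2b<\sigma<\sigma_K$, the uncontrolled front advances, whereas the controlled medium recovers from a localized seizure of any size.

\subsection{Proof of Theorem~\ref{thm:strict}}

We keep the notation of the previous section, with $k=\bar K$. By~\eqref{bistable}, $0<\lambda<a$, so $\rho_*>a/2$. In view of~\eqref{master}, we need a lower bound on the time average of $\delta^2$. We follow the weighted mean intensity
\begin{equation*}
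r(t):=\langle u^2\rangle_4=I_6(t)/I_4(t).
\end{equation*}
The next lemma shows that a small defect holds $r$ near $\rho_*$, while the gain forces $r$ to move.

\begin{lemma}[Weighted mean intensity]\label{lem:r}
For all $t>0$, we have $|r-\rho_*|\le\delta/\kappa$. For almost every $t>0$,
\begin{equation}\label{rdot}
\frac{d}{dt}\log r\le-2(K-\bar K)+12\delta^2+\frac{6\kappa\rho_+^2}{\rho_*}\,\delta .
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $\langle u_\xi/u\rangle_4=-m/4$. Hence
\begin{equation*}
\langle W\rangle_4=-\tfrac32\kappa\lambda+\kappa(\rho_+-r)=\kappa(\rho_*-r),
\end{equation*}
and the first claim follows from the Cauchy--Schwarz inequality.

By~\eqref{moment} with $p=6$ and $p=4$,
\begin{equation*}
\frac{d}{dt}\log r=-2(K-\bar K)+12\delta^2+B,\qquad B:=\langle F\rangle_6,\qquad F:=12\ell W-30W^2 .
\end{equation*}
Since $u_\xi\le0$, we have $W\le\ell$. Where $\ell<0$, this gives $\ell W\le W^2$, so $F\le0$. Where $\ell\ge0$, we have $\ell\le\kappa\rho_+$ and $u^2\ell\le\kappa\rho_+^2/4$, so
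\begin{equation*}
F\le\tfrac65\ell^2\le\tfrac65\kappa^2\rho_+^2,\qquad u^2F\le3\kappa\rho_+^2|W| .
\end{equation*}
It follows that $B\le\frac65\kappa^2\rho_+^2$ and $rB=\langle u^2F\rangle_4\le3\kappa\rho_+^2\delta$. If $B>0$, then
\begin{equation*}
\rho_*B\le rB+|r-\rho_*|B\le\bigl(3+\tfrac65\bigr)\kappa\rho_+^2\delta\le6\kappa\rho_+^2\delta .
\end{equation*}
The final bound is trivial if $B\le0$. This proves~\eqref{rdot}.
\end{proof}

\begin{pfof}{Theorem~\ref{thm:strict}}
For $s>0$, define
\begin{equation*}
P(s)=\int_s^{s+\tau}(K-\bar K)\,dt,\qquad
J_1(s)=12\int_s^{s+\tau}\delta^2\,dt,\qquad
J_2(s)=\frac{6\kappa\rho_+^2}{\rho_*}\int_s^{s+\tau}\delta\,dt .
\end{equation*}
Integrating~\eqref{rdot} over $[s,s+\tau]$ gives
\begin{equation*}
e^{-2P(s)}\ge\frac{r(s+\tau)}{\rho_*}\cdot\frac{\rho_*}{r(s)}\cdot e^{-J_1(s)}\cdot e^{-J_2(s)} .
\end{equation*}
For $x\ge0$, we have $1/(1+x)\ge1-x$ and $e^{-x}\ge1-\min\{x,\sqrt x\}$. By Lemma~\ref{lem:r}, the $j$th factor is therefore at least $(1-\epsilon_j)_+$, where
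\begin{equation*}
\epsilon_1=\frac{\delta(s+\tau)}{\kappa\rho_*},\qquad
\epsilon_2=\frac{\delta(s)}{\kappa\rho_*},\qquad
\epsilon_3=\sqrt{J_1(s)},\qquad \epsilon_4=J_2(s).
\end{equation*}
Since $\prod_j(1-\epsilon_j)_+\ge1-\sum_j\epsilon_j$, we conclude that $(1-e^{-2P})_+\le\sum_j\epsilon_j$.

Take the norm of $L^2(0,L)$ in the variable $s$. By~\eqref{dissipation}, $\delta$ is square integrable on bounded intervals. Minkowski's inequality and Fubini's theorem give
\begin{equation*}
\bigl\|(1-e^{-2P})_+\bigr\|_{L^2(0,L)}
\le\Bigl(\frac{2}{\kappa\rho_*}+\sqrt{12\tau}+\frac{6\kappa\rho_+^2\tau}{\rho_*}\Bigr)\|\delta\|_{L^2(0,L+\tau)}
=\frac{2N}{\kappa\rho_*}\|\delta\|_{L^2(0,L+\tau)},
\end{equation*}
where $N=1+\rho_*\sqrt{b\tau}+b\rho_+^2\tau$. Square, divide by $L$, and let $L\to\infty$ to get
\begin{equation*}
\liminf_{t\to\infty}\frac1t\int_0^t\delta^2\,ds\ \ge\ \delta_0^2:=\frac{\kappa^2\rho_*^2V(\tau)}{4N^2}.
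\end{equation*}
The number $\delta_0$ does not depend on $M$. On $\xi\ge ct$, the exponent in~\eqref{master} is now at most $-\bigl(\frac m4(c-c_*)+3\delta_0^2-o(1)\bigr)t$. With Lemma~\ref{lem:step}, this gives $c[K]\le c_*-12\delta_0^2/m$, which is~\eqref{strict}.

Finally, let $K$ be periodic and nonconstant. Then $\int_0^t(K-\bar K)$ is continuous, periodic and nonconstant, so $P(s)>0$ for some $s,\tau>0$. As $P$ is continuous and periodic, $V(\tau)>0$ for this $\tau$.
\end{pfof}

\begin{pfof}{Corollary~\ref{cor:local}}
Let the initial state be supported in $|\xi_1|\le L$, and choose $c\in(c[K],0)$. By translation and reflection, $z\to0$ uniformly on $\{\xi_1\ge L+ct\}$ and on $\{\xi_1\le-L-ct\}$. For large $t$ these sets cover $\R^n$.

For the second claim, fix $\tau$ with $V(\tau)>0$. The right side of~\eqref{strict} is continuous in $\sigma$ and independent of the onset phase. It is negative for $\sigma\le-\frac34a^2b$, because $c_*(0)\le0$ there. Hence it remains negative for slightly larger $\sigma$.
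\end{pfof}

\section{Control Design}\label{sec:design}

To see how large the effect can be, we consider fast zero-mean pulses that keep a fixed integral per phase. Let $q$ be $1$-periodic, continuous and piecewise $C^1$, and set
\begin{equation*}
K_T(t)=\frac1Tq'\Bigl(\frac tT\Bigr),\qquad
\mu_j=\int_0^1e^{-2jq(s)}ds,\qquad
\Gamma=\frac{\mu_2}{\mu_1^2}\ge1,\qquad \Gamma_0=\frac{a^2b}{|\sigma|}>1 .
\end{equation*}
After a change of variables, the next result is an averaging statement of the kind proved in~\cite{contri,ding}. We give a direct proof for our definition of the speed.

\begin{theorem}[Speed under fast pulses]\label{thm:fast}
If $\Gamma<\Gamma_0$, then, as $T\to0$,
\begin{equation}\label{fast}
c[K_T]=c_\Gamma+\mathcal O(T),\qquad
c_\Gamma:=2\kappa\left(2\sqrt{\frac{a^2}{\Gamma}+\frac\sigma b}-\frac{a}{\sqrt\Gamma}\right).
\end{equation}
In particular, if $\frac34\Gamma_0<\Gamma<\Gamma_0$, then $-\infty<c[K_T]<0$ for small $T$.
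\end{theorem}

In the last case, all localized seizures die out by Corollary~\ref{cor:local}. An isolated population can still seize indefinitely under the same gain, since otherwise comparison with spatially uniform solutions would give $c[K_T]=-\infty$.

\begin{remark}
Theorem~\ref{thm:fast} shows that~\eqref{strict} has the right order for fast, weak pulses. Replace $q$ by $\eta q$, let $T\to0$, and then let $\eta\to0$. Since $\Gamma=1+4\eta^2\operatorname{Var}(q)+\mathcal O(\eta^3)$, the true reduction of the speed is $8\kappa a\rho_*\eta^2\operatorname{Var}(q)/\lambda$ to leading order. The average of $V(\tau)$ over $\tau\in(0,T)$ is $4\eta^2\operatorname{Var}(q)+\mathcal O(\eta^3)$. Hence~\eqref{strict} guarantees at least the fraction $\rho_*/(4a)>1/8$ of the true reduction in this limit.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fast}}

Adding a constant to $q$ changes neither $K_T$ nor $\Gamma$, so we may assume $\mu_2=1$. As in~\cite{zhaoqin}, we remove the gain by an exponential factor. The function $v=e^{q(t/T)}u$ satisfies
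\begin{equation}\label{veq}
v_t=v_{\xi\xi}+g(t/T,v),\qquad g(s,v)=v\,h\bigl(e^{-2q(s)}v^2\bigr).
\end{equation}
The mean of $g$ over $s$ is $\bar g(v)=v(\sigma+2a_\Gamma bv^2-bv^4)$, where $a_\Gamma=a/\sqrt\Gamma$. Consider
\begin{equation}\label{weq}
w_t=w_{\xi\xi}+\bar g(w)+\varepsilon w .
\end{equation}
Since $\Gamma<\Gamma_0$, there is $\varepsilon_0>0$ such that~\eqref{weq} is bistable for $|\varepsilon|\le\varepsilon_0$. By~\eqref{front}, it has a front of speed $c_\Gamma+\mathcal O(\varepsilon)$, whose plateau $w_+(\varepsilon)$ increases strictly with $\varepsilon$. Fix $M_0>w_+(\varepsilon_0)$ such that $g(s,v)\le-v$ for $v\ge M_0$.

\begin{lemma}[Corrected solutions]\label{lem:corrector}
Let $G(s,v)=\int_0^s(g(s',v)-\bar g(v))\,ds'$. For each $C_0>0$ there is $C_1>0$ such that the following holds for small $T$. Suppose that $w$ solves~\eqref{weq} with $|\varepsilon|\le\varepsilon_0$, $0\le w\le M_0$ and $|w_\xi|\le C_0$. Then $\hat w=w+TG(t/T,w)$ is a supersolution of~\eqref{veq} if $\varepsilon\ge C_1T$, and a subsolution if $\varepsilon\le-C_1T$. Moreover, $w/2\le\hat w\le2w$, and $\hat w=w$ at multiples of $T$.
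\end{lemma}

\begin{proof}
The function $G$ is a combination of $v^3$ and $v^5$, with periodic coefficients that vanish at the integers. This gives the last two claims. With $s=t/T$,
\begin{equation*}
\hat w_t-\hat w_{\xi\xi}-g(s,\hat w)
=\varepsilon w+TG_v\cdot\bigl(\bar g(w)+\varepsilon w\bigr)-TG_{vv}w_\xi^2+\bigl(g(s,w)-g(s,\hat w)\bigr).
\end{equation*}
Since $G$, $G_v$ and $G_{vv}$ are $\mathcal O(w)$, the last three terms sum to at most $C_1Tw$ in absolute value.
\end{proof}

\begin{pfof}{Theorem~\ref{thm:fast}}
Fix a smooth nonincreasing function $w_0$ that equals $\sqrt{a_\Gamma}$ for $\xi\le-1$ and $0$ for $\xi\ge0$. By parabolic estimates, one constant $C_0$ bounds the slopes of the fronts of~\eqref{weq} and of its solutions starting from $w_0$, for all $|\varepsilon|\le\varepsilon_0$. Let $C_1$ be as in Lemma~\ref{lem:corrector}.

For the lower bound, let $w$ start from $w_0$, with $\varepsilon=-C_1T$. The value $\sqrt{a_\Gamma}$ lies between the two positive equilibria of~\eqref{weq}, so $w$ converges to a front by the Fife--McLeod theorem. The solution of~\eqref{veq} starting from $w_0$ stays above $\hat w\ge w/2$. Since $e^{i\omega t}e^{-q(t/T)}v(\xi_1,t)$ solves~\eqref{field}, we get $c[K_T]\ge c_\Gamma-\mathcal O(T)$.

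For the upper bound, let $v$ correspond to a step solution. By the choice of $M_0$, we have $v\le M_0$ at some multiple of $T$. From then on, compare $v$ with $\hat w$, where $w$ is the spatially uniform solution starting from $M_0$ with $\varepsilon=C_1T$. Since $w\to w_+(C_1T)$, we have $\sup_\xi v<w_+(2C_1T)$ at a later multiple of $T$. At that time, by~\eqref{tail}, $v$ lies below a translate of the front of~\eqref{weq} with $\varepsilon=2C_1T$. By Lemma~\ref{lem:corrector}, it stays below twice this front. Lemma~\ref{lem:step} then gives $c[K_T]\le c_\Gamma+\mathcal O(T)$.

Finally, $c_\Gamma<0$ is equivalent to $\Gamma>\frac34\Gamma_0$.
\end{pfof}

\subsection{Choice of a biphasic pulse}

The zero-mean pulse of~\cite{zhaoqin} equals $k_1$ for a time $d_1T$, then $k_2=-k_1d_1/d_2$ for a time $d_2T$, and then zero. Let $Q=k_1d_1T$ and $D=d_1+d_2$. The function $q$ moves linearly from $0$ to $Q$ and back, so
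\begin{equation*}
\mu_j=1-D+D\,\frac{1-e^{-2jQ}}{2jQ}.
\end{equation*}
For $D=1$, this gives $\Gamma=Q\coth Q$. For $D<1$, the order of the two phases matters.

If the damping phase comes first ($Q>0$), then $\mu_2<\mu_1$ and $\mu_1>1-D$, so $\Gamma<1/(1-D)$. When $D\le1-4/(3\Gamma_0)$, no such pulse makes $c_\Gamma$ negative, however strong it is. If the amplifying phase comes first ($Q<0$), then $\Gamma\sim|Q|/D$ as $Q\to-\infty$. By continuity, the reversal range of Theorem~\ref{thm:fast} is then reached at every duty cycle. At low duty cycles, reversing a front with fast pulses thus calls for the order opposite to the one used in~\cite{zhaoqin} to enlarge the basin.

For example, take $a=b=1$ and $\sigma=-1/2$, so that $\Gamma_0=2$ and the uncontrolled speed is about $0.48$. With $D=1/4$, formula~\eqref{fast} gives $c_\Gamma\approx0.37$ for $Q=1$ and $c_\Gamma\approx-0.21$ for $Q=-1$.

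\section{Two counterexamples}\label{sec:counter}

One might expect Theorem~\ref{thm:strict} to hold in every bistable medium. It does not. We first keep $h$ and replace the continuum by the chain
\begin{equation}\label{chain}
\dot z_j=\varepsilon(z_{j+1}-2z_j+z_{j-1})+\bigl(i\omega+h(|z_j|^2)-K(t)\bigr)z_j,\qquad j\in\mathbb Z ,
\end{equation}
with $z_j(0)=\sqrt a$ for $j\le0$ and $z_j(0)=0$ for $j\ge1$. Below, $\rho_\pm$ refer to $k=0$.

\begin{proposition}[Release of a blocked seizure]
Let $\varepsilon>0$ be small. If $K=0$, then $|z_j(t)|^2<\rho_-$ for all $j\ge1$ and $t\ge0$. However, there is a zero-mean biphasic gain, of some period $T$, for which $|z_j(t)|^2\ge a$ whenever $j\ge1$ and $t\ge jT$.
\end{proposition}

\begin{proof}
Write $z_j=e^{i\omega t}u_j$ with $u_j\ge0$. Fix $\theta\in(0,\sqrt{\rho_-})$, and take $\varepsilon$ so small that $\varepsilon\sqrt{\rho_+}\le-\theta h(\theta^2)$ and $k_0:=h(a)-2\varepsilon>0$. For $K=0$, the sequence equal to $\sqrt{\rho_+}$ for $j\le0$ and to $\theta$ for $j\ge1$ is a stationary supersolution. This proves the first claim.

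Now let $K$ equal $-A$ for one time unit and then $k_0$ for a time $A/k_0$, periodically. Since $K\le k_0$, we have $\dot u_j\ge u_j(h(u_j^2)-h(a))$, so the inequality $u_j\ge\sqrt a$ persists once it holds. Suppose that it holds for $u_{j-1}$ at the start of a period but fails for $u_j$ throughout the first phase. During that phase, $\dot u_j\ge\varepsilon\sqrt a+\gamma u_j$ with $\gamma=A+\sigma-2\varepsilon$. At its end, $u_j\ge\varepsilon\sqrt a\,(e^\gamma-1)/\gamma$, which is a contradiction for large $A$. Induction on $j$ completes the proof.
\end{proof}

We next keep the continuum and change $h$.

\begin{proposition}[Another bistable nonlinearity]
There are a smooth function $h$, for which $u\,h(u^2)$ is bistable on $u\ge0$, and a zero-mean periodic gain $K$, such that the uncontrolled front of~\eqref{amp} has negative speed but $c[K]>0$.
\end{proposition}

\begin{proof}
Choose a smooth $h_0$ that vanishes on $[0,1]$, is negative on $(1,2)$, equals $(\rho-2)(4-\rho)$ for $\rho\ge2$, and satisfies $\int_0^4h_0<0$. Let $h=h_0-\varepsilon$ with $0<\varepsilon<\frac12$. Then $u\,h(u^2)$ is bistable, and its integral between the stable states is at most $\frac12\int_0^4h_0<0$. The uncontrolled front speed has the sign of this integral.

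In each period, let $K=0$ for a time $1/\varepsilon$, then $K=-A$ for one time unit, and then $K=\frac14$ for a time $4A$. Start from the indicator function of $\{\xi\le0\}$. During the pause, $u\le1$ and $u_t=u_{\xi\xi}-\varepsilon u$. At its end,
\begin{equation*}
u\ge\frac{1}{2e}\operatorname{erfc}\bigl(\tfrac12\bigr)>\frac1{20}\qquad\text{for }\xi\le\varepsilon^{-1/2}.
\end{equation*}

Over the two active phases, let $\underline u$ solve~\eqref{amp} with $h_0-\frac12$ in place of $h$, starting from $\frac1{20}$ times the indicator of $\{\xi\le0\}$. It does not depend on $\varepsilon$. Its limit $y$ at $\xi=-\infty$ solves $\dot y=y(h_0(y^2)-\frac12-K)$ with initial value $\frac1{20}$. For large $A$, $y$ reaches $\sqrt3$ during the first active phase. It cannot then fall below $\sqrt3$, because $h_0(3)=1>\frac34$. Hence there is $L$, independent of $\varepsilon$, such that $\underline u\ge1$ for $\xi\le-L$ at the end of the period.

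By comparison with a translate of $\underline u$, we have $u\ge1$ for $\xi\le\varepsilon^{-1/2}-L$ after one period. For small $\varepsilon$ this displacement is positive, and iteration gives $c[K]>0$.
\end{proof}

\section{Conclusion}

In the cubic--quintic continuum, a spatially uniform periodic gain with zero mean always lowers the spreading speed of a seizure, unless the gain vanishes. This benefit needs no synchronization with seizure onset, and it can turn invasion into retreat. It relies on both the nonlinearity and the diffusive continuum, as the counterexamples show. As in~\cite{zhaoqin}, it is the gain that has zero mean, and we have not imposed exact balance on the input $-Kz$. It remains to treat gains applied to only part of the medium, and to find the best waveform at a given finite period.

\end{document}
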